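\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\allowdisplaybreaks[2]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\trans}{\mathsf T}
\newcommand{\Gap}{\mathcal G}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The exact growth threshold for the dual scale in an inertial accelerated primal-dual algorithm}
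\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang, Xiao and He introduced an inertial primal-dual algorithm for strongly convex-concave bilinear saddle point problems. Its gap decays like $\cO(1/\beta_k)$ if the dual scale satisfies $\beta_k/\beta_{k-1}\le1/(1-\tau)$, where $\tau=\sqrt{\mu s}$. In this paper, we ask how fast the scale may really grow. We prove that the largest admissible ratio is exactly $q_*=(2-\tau)/(2-3\tau)$. This holds for every stepsize $s\le1/L_F$ when $\tau$ is below an absolute constant, and for every condition number when $s\le(\sqrt{L_F}+\frac52\sqrt\mu)^{-2}$. Up to and including $q_*$, the iterates converge and the gap and residual estimates persist. For each larger bound on the ratio, we construct a diverging scale and a finite-dimensional problem with a polyhedral dual potential on which the gap tends to infinity. Purely geometric scales fail beyond $q_*$ in $\ell^2$, and beyond $(1-\tau)^{-1-o(1)}$, as $\tau\to0$, already in $\R^2\times\R^3$. As a consequence, the inertial proximal algorithm with inertia $\alpha$ and diverging stepsizes of ratio at most $q$ converges for all convex functions with a minimizer if and only if $\alpha\le(q+1)/(3q-1)$. This curve joins the classical bounds $1$ and $1/3$.
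\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the saddle point problem
\begin{equation}\label{eq:main}
 \min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
in which $F$ is $\mu$-strongly convex with an $L_F$-Lipschitz gradient and $G$ is only convex. Zhang, Xiao and He \cite{ZXH} solve \eqref{eq:main} by coupling Nesterov's method for $x$, with stepsize $s\le1/L_F$, to an inertial proximal method for $y$, with a growing stepsize $\beta_k$ called the dual scale. With $\tau=\sqrt{\mu s}$, they obtain an $\cO(1/\beta_k)$ gap and convergence of the iterates for all positive scales, monotone or not, such that
\begin{equation}\label{eq:scale}
 \beta_k\to+\infty,\qquad \beta_k\le q\,\beta_{k-1}\quad\forall k\ge1,
\end{equation}
where $q=1/(1-\tau)$. The rate is therefore decided by the admissible values of $q$.

It is not evident that any restriction is needed. The dual step is implicit, and the proximal point method tolerates arbitrarily large steps. We ask for the largest $q$ for which the same algorithm converges under \eqref{eq:scale}, and for its behavior beyond that value.

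\subsection{Inertial methods with growing stepsizes}

For $A=0$, the dual update is the inertial proximal algorithm
\begin{equation}\label{eq:ipa}
 y_{k+1}=\prox_{\beta_kG}\big(y_k+\alpha(y_k-y_{k-1})\big),\qquad\alpha=1-\tau.
\end{equation}
Alvarez \cite{Alvarez} proved its weak convergence for every $\alpha<1$ when the stepsizes are nondecreasing and bounded. Alvarez and Attouch \cite{AlvarezAttouch} allowed all stepsizes bounded away from zero, and all maximally monotone operators, at the price of $\alpha<1/3$. Attouch, Chbani and Riahi \cite{ACR19,ACR20} derived fast rates from growing stepsizes. For constant inertia their growth condition becomes $\alpha\beta_k\le\beta_{k-1}$, which is also the condition in \cite{ZXH}. These are sufficient conditions, and we are not aware of a description of the exact trade-off between inertia and growth.

In continuous time, the equation $\ddot y+\gamma\dot y+e^{\theta t}\nabla G(y)=0$ is a time change of Nesterov's equation with damping $(1+2\gamma/\theta)/t$. The growth rate $\theta=\gamma$ thus corresponds to the critical damping $3/t$. Point convergence in the critical case was proved by Jang and Ryu \cite{JangRyu}; see also \cite{BotFN}. Nonconvergent trajectories for smaller damping are constructed in \cite{Morteza,Noncon}. These results do not locate the discrete threshold, because an implicit step with $\beta_k\to\infty$ dissipates energy that the differential equation retains.

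\subsection{Primal-dual methods under one-sided strong convexity}

Fully split methods attain $\cO(1/k^2)$ estimates when one potential is strongly convex \cite{CP}. Accelerated linear rates are available when the dual problem is strongly convex as well \cite{HeFang,CSR}. The algorithm of \cite{ZXH} has a linear gap rate without such an assumption, through an implicit coupling and a geometric scale.

Its analysis relies on an exact cancellation of the bilinear terms, which ties the growth factor to the extrapolation coefficient $1/\tau$. For $q>1/(1-\tau)$, a skew-symmetric remainder is left over. A sharp result for \eqref{eq:ipa} therefore does not by itself settle the coupled problem. We show that the primal dissipation can absorb this remainder.

\subsection{Main contributions}

For $0<\tau<2/3$, put
\begin{equation}\label{eq:qstar}
 q_*=\frac{2-\tau}{2-3\tau}=\frac1{1-\tau}\Big(1+\frac{\tau^2}{2-3\tau}\Big).
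\end{equation}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Convergence up to the threshold.}
For all parameters allowed in \cite{ZXH}, we extend the gap estimate, the residual estimate and iterate convergence to an explicit ratio larger than $1/(1-\tau)$. We reach $q_*$ if $2\sqrt{sL_F}+5\tau\le2$. We also reach $q_*$ for all $s\le1/L_F$ if $\tau$ is below an absolute constant (Theorem~\ref{thm:conv}).

\item \textbf{Divergence beyond the threshold.}
For every $q>q_*$, the geometric scale $\beta_0q^k$ produces an unbounded dual sequence for some problem in $\ell^2$ (Theorem~\ref{thm:l2}). In finite dimensions, a nonmonotone scale satisfying \eqref{eq:scale} drives the gap itself to infinity (Theorem~\ref{thm:finite}). Hence $q_*$ is the exact threshold in the setting of \cite{ZXH}, and the condition used there is within a factor $1+\cO(\tau^2)$ of being necessary. For \eqref{eq:ipa}, the exact condition is $\alpha\le(q+1)/(3q-1)$. In particular, the bound $1/3$ of \cite{AlvarezAttouch} cannot be raised even for polyhedral convex minimization (Corollary~\ref{cor:exact}).

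\item \textbf{A low-dimensional obstruction through the coupling.}
For each $r\in(1,2)$ and small $\tau$, every scale growing at least like $k(1-\tau)^{-rk}$ fails on a problem in $\R^2\times\R^3$. The dual sequence is unbounded, and the squared primal error is a constant multiple of $(1-\tau)^{rk}$, however large the scale is (Theorem~\ref{thm:spiral}).
\end{enumerate}

Several of our tools are borrowed. The interpolation inequalities come from \cite{THG}, and their use in energy estimates follows \cite{LRP,VFL}. The delayed inequality in Lemma~\ref{lem:delay} plays the role of a noncausal Zames--Falb multiplier \cite{ZF}. Uniqueness of the cluster point is proved as in \cite{JangRyu,ZXH}. Prescribing a trajectory and then interpolating a function is a standard route to counterexamples; see \cite{GTD,PT} for the heavy-ball method.

\subsection{Organization of the paper}
Section~\ref{sec:conv} recalls the algorithm and proves the energy estimates and the convergence theorem. Section~\ref{sec:div} contains the counterexamples and the resulting characterizations. Section~\ref{sec:end} summarizes the results and states what remains undetermined.

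\section{Convergence up to the threshold}\label{sec:conv}

We work in Hilbert spaces, which requires no additional argument.

\subsection{Preliminaries and the algorithm}

\begin{assumption}\label{ass}
The spaces $\cX$ and $\cY$ are real Hilbert spaces, and $A:\cX\to\cY$ is bounded and linear, with adjoint $A^\trans$. The function $F$ is $\mu$-strongly convex, $\mu>0$, with an $L_F$-Lipschitz gradient. The function $G$ is proper, closed and convex. Problem~\eqref{eq:main} has a saddle point.
\end{assumption}

The saddle set has the form $\{x^*\}\times Y^*$. For $y^*\in Y^*$, put
\[
 D_F(x)=\cL(x,y^*)-\cL(x^*,y^*),\quad D_G(y)=\cL(x^*,y^*)-\cL(x^*,y),\quad \Gap(x,y)=D_F(x)+D_G(y).
\]
Neither these functions nor the vector $A^\trans y^*=-\nabla F(x^*)$ depend on $y^*$.

Choose $x_0,x_1\in\cX$, $y_0,y_1\in\dom G$ and $0<s\le1/L_F$ with $\tau=\sqrt{\mu s}<1$. Algorithm~1 of \cite{ZXH} is the following iteration for $k\ge1$:
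\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
 &\bar x_k=x_k+\frac{1-\tau}{1+\tau}(x_k-x_{k-1}),\qquad \bar y_k=y_k+(1-\tau)(y_k-y_{k-1}),\\
 &x_{k+1}=\bar x_k-s\Big[\nabla F(\bar x_k)+A^\trans\Big(y_k+\frac{y_{k+1}-y_k}\tau\Big)\Big],\\
 &0\in y_{k+1}-\bar y_k+\beta_k\Big[\partial G(y_{k+1})-A\Big(x_k+\frac{x_{k+1}-x_k}\tau\Big)\Big].
\end{aligned}\right.
\end{equation}
Eliminating $x_{k+1}$ leaves a strongly convex minimization problem for $y_{k+1}$, so each step has a unique solution.

Fix $y^*\in Y^*$. Pass to the variables $\sqrt\mu(x-x^*)$ and $y-y^*$, and replace $F,G,A$ by $D_F,D_G,A/\sqrt\mu$. This preserves the form of \eqref{eq:alg}, the gap, and the numbers $\tau$, $sL_F$ and $\beta_k$. In the proofs we therefore assume
\begin{equation}\label{eq:normal}
 \mu=1,\qquad s=\tau^2,\qquad \min F=F(0)=0,\qquad \min G=G(0)=0.
\end{equation}
Set $a=1-\tau$, $\ell=\tau^{-2}-1$ and $f=F-\frac12\norm{\cdot}^2$. For any sequence $(y_k)$, write
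\[
 \cD y_k=(1+a)y_{k-1}-ay_{k-2}-y_k,
\]
which equals $\bar y_{k-1}-y_k$ for the dual iterates. For $k\ge1$, define
\begin{equation}\label{eq:vars}
\begin{gathered}
 z_k=\frac{x_k-ax_{k-1}}\tau,\qquad h_k=\frac\tau a\nabla f(\bar x_k),\qquad d_k=z_k-h_k,\\
 e_k=-\tau(d_k+A^\trans y_k),\qquad \xi_k=x_k+\tau d_k.
\end{gathered}
\end{equation}
Since $(1+\tau)\bar x_k=x_k+\tau z_k$, we have
\begin{equation}\label{eq:xi}
 \bar x_k-\frac1\ell\nabla f(\bar x_k)=\frac{\xi_k}{1+\tau}.
\end{equation}
The primal update reads $x_{k+1}=a(x_k+\tau z_k)-a\tau h_k-\tau A^\trans(y_{k+1}-ay_k)$. Hence \eqref{eq:alg} is equivalent to the following two relations for $k\ge2$:
\begin{gather}
 A^\trans(y_k-ay_{k-1})=ad_{k-1}-z_k,\quad\text{that is,}\quad e_k=ae_{k-1}+\tau h_k,\label{eq:P}\\
 p_k+Az_k\in\partial G(y_k),\qquad p_k:=\cD y_k/\beta_{k-1}.\label{eq:D}
\end{gather}

\subsection{Energy estimates}

The value $q_*$ comes from an identity for the dual sequence.

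\begin{lemma}\label{lem:dual}
Let $q>1$ satisfy $(2-3\tau)q\le2-\tau$, and put $\epsilon=a-1/q$. Then both coefficients in
\[
 K_k=\frac{\tau+\epsilon}{2\tau}\norm{y_k-ay_{k-1}}^2+\frac{\tau^2-\epsilon}{2\tau}\norm{y_k-y_{k-1}}^2
\]
are positive, and
$\ip{\cD y_k}{y_k-q^{-1}y_{k-1}}\le K_{k-1}-K_k$ for all $k\ge2$.
\end{lemma}

\begin{proof}
We have $\tau+\epsilon=1-1/q>0$ and
\[
 \tau^2-(1+a)\epsilon=\frac{2-\tau}q-(2-3\tau)\ge0,
\]
so $\epsilon<\tau^2$. Let $w_k=y_k-ay_{k-1}$ and $v_k=y_k-y_{k-1}$. Then
\[
 -\cD y_k=w_k-w_{k-1}=v_k-av_{k-1},\qquad \tau(y_k-q^{-1}y_{k-1})=(\tau+\epsilon)w_k-\epsilon v_k.
\]
Expanding squares gives
\begin{align*}
 -2\ip{\cD y_k}{w_k}&=\norm{w_k}^2-\norm{w_{k-1}}^2+a\norm{v_k-v_{k-1}}^2+\tau\norm{v_k}^2-a\tau\norm{v_{k-1}}^2,\\
 -2\ip{\cD y_k}{v_k}&=a\norm{v_k-v_{k-1}}^2+(1+\tau)\norm{v_k}^2-a\norm{v_{k-1}}^2.
\end{align*}
Combining these with the weights $(\tau+\epsilon)/(2\tau)$ and $-\epsilon/(2\tau)$, we obtain
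\[
 -\ip{\cD y_k}{y_k-q^{-1}y_{k-1}}=K_k-K_{k-1}+\frac a2\norm{v_k-v_{k-1}}^2+\frac{\tau^2-(1+a)\epsilon}2\norm{v_{k-1}}^2.\qedhere
\]
\end{proof}

We next build a primal energy that matches the vector $y_k-q^{-1}y_{k-1}$. Fix $\vartheta\in[sL_F,1]$. The function $f$ is convex and minimized at $0$. Its gradient has Lipschitz constant $L_F-1\le\vartheta\ell\le\ell$. Recall from \cite[Theorem~18.15]{BC} that every Lipschitz constant $L>0$ of $\nabla f$ satisfies
\begin{equation}\label{eq:interp}
 f(u)\ge f(v)+\ip{\nabla f(v)}{u-v}+\frac1{2L}\norm{\nabla f(u)-\nabla f(v)}^2\qquad\forall u,v.
\end{equation}
Define
\[
 \varphi_k=\frac{1+\tau}af(\bar x_k)-\frac12\norm{h_k}^2,\qquad
 \chi_k=\frac1\tau\ip{h_k}{\xi_k}-\varphi_k-\frac{1-\vartheta}{2\vartheta}\norm{h_k}^2.
\]
Apply \eqref{eq:interp} with $(u,v,L)$ equal to $(\bar x_k,0,\ell)$, $(0,\bar x_k,\vartheta\ell)$ and $(\bar x_j,\bar x_k,\ell)$. By \eqref{eq:xi} and the identity $\frac{1+\tau}{a\ell}\norm{\nabla f(\bar x_k)}^2=\norm{h_k}^2$, these three inequalities become
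\begin{equation}\label{eq:phi}
 \varphi_k\ge0,\qquad\chi_k\ge0,\qquad\varphi_j\ge\varphi_k+\frac1\tau\ip{h_k}{\xi_j-\xi_k}.
\end{equation}
On $\cX\times\cX$, let $J(u,v)=(-v,u)$, and set
\begin{gather*}
 Z_k=\big(z_k,\sqrt{a/\vartheta}\,h_k\big),\qquad X_k=\big(x_k,\sqrt{a/\vartheta}\,e_k\big),\qquad W_k=X_{k-1}-Z_k,\\
 T_k=\norm{Z_k}^2+a\norm{W_k}^2,\qquad E_k=Z_k-\sqrt a\,JW_k.
\end{gather*}
By \eqref{eq:vars} and \eqref{eq:P}, for $k\ge2$,
\begin{equation}\label{eq:X}
 X_k=aX_{k-1}+\tau Z_k=Z_k+aW_k=X_{k-1}-\tau W_k.
\end{equation}
The energy is
\begin{equation}\label{eq:Q}
 Q_k=G(y_k)+a\varphi_k+\frac a2\norm{d_k}^2+\frac14\norm{X_k}^2,
\end{equation}
and each of its four terms is nonnegative.

\begin{lemma}\label{lem:primal}
Let $\delta\ge0$ and $q=(1+\delta)/a$. For every $k\ge2$,
\begin{equation}\label{eq:Qstep}
 Q_k\le q^{-1}Q_{k-1}+\ip{p_k}{y_k-q^{-1}y_{k-1}}-\frac{\Delta_k}{1+\delta},
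\end{equation}
where
\[
 \Delta_k=\frac{\tau^2-2\delta(\sqrt\vartheta+\tau)}{4\tau}\,T_k+\frac{\delta\sqrt\vartheta}{2\tau}\norm{E_k}^2+a\tau\chi_k.
\]
\end{lemma}

\begin{proof}
We first treat $\delta=0$. Convexity of $G$, \eqref{eq:D} and \eqref{eq:P} give
\[
 G(y_k)-aG(y_{k-1})\le\ip{p_k}{y_k-ay_{k-1}}+\ip{z_k}{ad_{k-1}-z_k}.
\]
Write $\varphi_k-a\varphi_{k-1}=a(\varphi_k-\varphi_{k-1})+\tau\varphi_k$. Using \eqref{eq:phi}, the definition of $\chi_k$, and $\xi_k-a\xi_{k-1}=\tau(z_k+d_k-ad_{k-1})$, we get
\[
 \varphi_k-a\varphi_{k-1}\le\ip{h_k}{z_k+d_k-ad_{k-1}}-\tau\chi_k-\frac{\tau(1-\vartheta)}{2\vartheta}\norm{h_k}^2.
\]
Add $a$ times this inequality to the preceding one. The inner products without $p_k$ sum to
\[
 \ip{z_k-ah_k}{ad_{k-1}}-a\norm{d_k}^2-\tau\norm{z_k}^2
 \le\frac{a^2}2\norm{d_{k-1}}^2-\frac a2\norm{d_k}^2-\frac\tau2\norm{z_k}^2-\frac{a\tau}2\norm{h_k}^2.
\]
Here we used Young's inequality and $\norm{z_k-ah_k}^2=a\norm{d_k}^2+\tau\norm{z_k}^2-a\tau\norm{h_k}^2$. The terms in $\norm{z_k}^2$ and $\norm{h_k}^2$ now add up to $-\frac\tau2\norm{Z_k}^2$. By \eqref{eq:X}, we also have $\norm{X_k}^2=a\norm{X_{k-1}}^2+\tau\norm{Z_k}^2-a\tau\norm{W_k}^2$. Therefore
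\begin{equation}\label{eq:Q1}
 Q_k\le aQ_{k-1}+\ip{p_k}{y_k-ay_{k-1}}-\frac\tau4T_k-a\tau\chi_k.
\end{equation}

We now bound $Q_k$ itself by the dissipation. From \eqref{eq:D}, the definition of $e_k$, and $\chi_k\ge0$,
\[
 G(y_k)\le\ip{p_k}{y_k}-\ip{z_k}{d_k}-\frac1\tau\ip{z_k}{e_k},\qquad
 \varphi_k\le\ip{h_k}{d_k}+\frac1\tau\ip{h_k}{x_k}.
\]
Adding these inequalities yields
\[
 G(y_k)+\varphi_k+\norm{d_k}^2\le\ip{p_k}{y_k}+\frac1\tau\sqrt{\frac\vartheta a}\,\ip{Z_k}{JX_k}.
\]
Since $J$ is a skew-symmetric isometry, \eqref{eq:X} gives
\[
 \ip{Z_k}{JX_k}=a\ip{Z_k}{JW_k}=\frac{\sqrt a}2\big(T_k-\norm{E_k}^2\big),\qquad\norm{X_k}^2\le2T_k.
\]
Consequently,
\begin{equation}\label{eq:Q2}
 Q_k\le\ip{p_k}{y_k}+\frac{\sqrt\vartheta+\tau}{2\tau}T_k-\frac{\sqrt\vartheta}{2\tau}\norm{E_k}^2.
\end{equation}
Add $\delta$ times \eqref{eq:Q2} to \eqref{eq:Q1} and divide by $1+\delta$.
\end{proof}

At $q=q_*$ and $s=1/L_F$, the coefficient of $T_k$ in $\Delta_k$ is negative, of order $\tau^2$. The next lemma recovers this loss over about $1/\tau$ iterations. The idea is that a small $E_k$ forces $X_k$ to follow a spiral that is incompatible with the convexity of $f$ unless $\chi_k$ is large.

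\begin{lemma}\label{lem:delay}
There is an absolute constant $\tau_0\in(0,1/4]$ with the following property. If $\tau\le\tau_0$, $\vartheta=1$ and $\delta=\tau^2/(2-3\tau)$, then
\[
 \inf_{N\ge2}\ \sum_{k=2}^Nq_*^k\Delta_k>-\infty.
\]
\end{lemma}

\begin{proof}
Let $\tau\le1/4$. In this proof, $C$ and the constants implied by $\cO(\cdot)$ are absolute. The constant $C'$ may depend on the sequence but not on $N$. Substituting the value of $\delta$ gives
\begin{equation}\label{eq:Dlow}
 \Delta_k\ge\frac\tau4\big(\norm{E_k}^2+\chi_k-4\tau T_k\big).
\end{equation}

Let complex numbers act on $\cX\times\cX$ with $i$ acting as $J$. The definitions give $X_{k-1}=E_k+(1+i\sqrt a)W_k$ and $X_k=E_k+(a+i\sqrt a)W_k$. Solving for $W_k$ and using \eqref{eq:X}, we find
\begin{gather}
 X_k=\zeta X_{k-1}+\frac\tau{1+i\sqrt a}E_k,\qquad \zeta=1-\frac\tau{1+i\sqrt a}=1-\frac{1-i}2\tau+\cO(\tau^2),\label{eq:rec}\\
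 Z_k=\frac{1+i}2X_k+\cO\big(\tau\norm{X_k}+\norm{E_k}\big),\qquad T_k\le C\big(\norm{X_k}^2+\norm{E_k}^2\big).\label{eq:ZT}
\end{gather}
On $[7\pi/4,2\pi]$, the real part of $(1+i)(e^{(1-i)t}-1)$ passes from $-1$ to $e^{2\pi}-1$, and its imaginary part is at least $e^t-1$. We may therefore fix $t_1$ in this interval and $\kappa>0$ such that
\[
 \frac{1+i}2\big(e^{(1-i)t_1}-1\big)=i\kappa.
\]
Let $n=\lfloor2t_1/\tau\rfloor$ and $n'=\lfloor\pi/\tau\rfloor\le n$. For $k\ge n+2$, define $\varepsilon_k\ge0$ by
\[
 \varepsilon_k^2=\tau^2\norm{X_k}^2+\norm{E_k}^2+\norm{E_{k-n}}^2+\tau\sum_{j=0}^{n-1}\norm{E_{k-j}}^2.
\]
For $0\le j\le n$ we have $\zeta^{-j}=e^{(1-i)j\tau/2}+\cO(\tau)$. Iterating \eqref{eq:rec} backwards and applying the Cauchy--Schwarz inequality, with $n\tau\le4\pi$, gives
\begin{equation}\label{eq:back}
 X_{k-n}=e^{(1-i)t_1}X_k+\cO(\varepsilon_k),\qquad X_{k-n'}=-ie^{\pi/2}X_k+\cO(\varepsilon_k).
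\end{equation}
By \eqref{eq:ZT}, it follows that $Z_{k-n}-Z_k=i\kappa X_k+\cO(\varepsilon_k)$. The second component of this relation and the definition of $\xi_k$ give
\[
 \sqrt a\,(h_{k-n}-h_k)=\kappa x_k+\cO(\varepsilon_k),\qquad\xi_k=x_k+\cO(\varepsilon_k).
\]
On the other hand, \eqref{eq:phi} with $\vartheta=1$ implies
\[
 \ip{h_{k-n}}{\xi_k}-\tau\chi_{k-n}\le\tau\varphi_k\le\ip{h_k}{\xi_k}.
\]
Hence $\norm{x_k}^2\le C(\varepsilon_k^2+\chi_{k-n})$. The first component of the second relation in \eqref{eq:back} is $x_{k-n'}=e^{\pi/2}\sqrt a\,e_k+\cO(\varepsilon_k)$. Thus, for $k\ge2n+2$,
\begin{equation}\label{eq:Xbound}
 \norm{X_k}^2\le C\big(\varepsilon_k^2+\varepsilon_{k-n'}^2+\chi_{k-n}+\chi_{k-n-n'}\big).
\end{equation}

Put $S_N=\sum_{k=2}^Nq_*^k\norm{X_k}^2$ and $\Gamma_N=\sum_{k=2}^Nq_*^k(\norm{E_k}^2+\chi_k)$. Since $q_*\le1+2\tau$, we have $q_*^{2n}\le C$. Multiplying \eqref{eq:Xbound} by $q_*^k$ and summing gives
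\[
 S_N\le C(\tau^2S_N+\Gamma_N)+C',
\]
where $C'$ accounts for the indices $k<2n+2$. For $\tau$ below an absolute constant, the term $C\tau^2S_N$ is absorbed on the left. Then \eqref{eq:ZT} yields $\sum_{k=2}^Nq_*^kT_k\le C_1\Gamma_N+C'$ with $C_1$ absolute. If also $4C_1\tau\le1$, the claim follows from \eqref{eq:Dlow}.
\end{proof}

\subsection{Convergence analysis}

We now combine the primal and dual estimates.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold, and let $(x_k,y_k)$ be generated by \eqref{eq:alg}. Suppose that \eqref{eq:scale} holds with $q=(1+\delta)/(1-\tau)$, where either
\[
 \textup{(a)}\quad\delta=\frac{\tau^2}{\max\{2-3\tau,\ 2\sqrt{sL_F}+2\tau\}},
 \qquad\text{or}\qquad
 \textup{(b)}\quad\tau\le\tau_0\ \text{ and }\ \delta=\frac{\tau^2}{2-3\tau}.
\]
Then the following statements hold.
\begin{enumerate}
\item[(i)] For every $y^*\in Y^*$,
\[
 \Gap(x_k,y_k)+\norm{x_k-x^*}^2+\norm{x_k-x_{k-1}}^2+\norm{A^\trans(y_k-y^*)}^2=\cO(1/\beta_k).
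\]
\item[(ii)] The sequence $(y_k)$ converges weakly to a point of $Y^*$.
\item[(iii)] The saddle residual satisfies
\[
 \norm{\nabla F(x_k)+A^\trans y_k}+\dist\big(Ax_k,\partial G(y_k)\big)=\cO\big(1/\sqrt{\beta_k}\big).
\]
\end{enumerate}
In case \textup{(b)}, and in case \textup{(a)} with $2\sqrt{sL_F}+5\tau\le2$, we have $q=q_*$.
\end{theorem}

\begin{proof}
In case (a), take $\vartheta=sL_F$. Then $\Delta_k\ge0$, and we set $R_k=0$. In case (b), take $\vartheta=1$ and set
\[
 R_k=q^{-k}\Big(C'+\frac1{1+\delta}\sum_{j=2}^kq^j\Delta_j\Big).
\]
By Lemma~\ref{lem:delay}, we can choose $C'$ so that $R_k\ge0$ for all $k\ge1$. In both cases, \eqref{eq:Qstep} gives
\begin{equation}\label{eq:QR}
 Q_k+R_k\le q^{-1}(Q_{k-1}+R_{k-1})+\ip{p_k}{y_k-q^{-1}y_{k-1}}.
\end{equation}
The inequality $(2-3\tau)\delta\le\tau^2$ is equivalent to $(2-3\tau)q\le2-\tau$, so Lemma~\ref{lem:dual} applies. Multiply \eqref{eq:QR} by $\beta_{k-1}$ and use $\beta_{k-1}\le q\beta_{k-2}$. It follows that
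\[
 \cE^{y^*}_k=\beta_{k-1}(Q_k+R_k)+K_k
\]
is nonnegative and nonincreasing.

(i) We obtain $Q_k\le q\cE_1^{y^*}/\beta_k$. By \eqref{eq:Q}, the quantities $G(y_k)$, $\norm{x_k}^2$, $\norm{d_k}^2$ and $\norm{e_k}^2$ are $\cO(1/\beta_k)$. So is $\norm{x_{k-1}}^2$, by \eqref{eq:scale}. The claim follows from $F(x_k)\le\frac{L_F}2\norm{x_k}^2$ and $A^\trans y_k=-d_k-e_k/\tau$.

(ii) The bound on $K_k$ shows that $y_k-ay_{k-1}$ is bounded. Since $a<1$, so is $y_k$. Return to the original coordinates. By (i) and weak lower semicontinuity, every weak cluster point $\hat y$ satisfies $D_G(\hat y)=0$ and $A^\trans\hat y=-\nabla F(x^*)$, and hence lies in $Y^*$.

The sequences $Q_k$ and $\Delta_k$ do not depend on the reference point $y^*$, so the same $R_k$ serves for all of $Y^*$. For $u,v\in Y^*$, the difference $\cE^u_k-\cE^v_k$ therefore equals
\[
 -(\tau+\epsilon)\ip{y_k-ay_{k-1}}{u-v}
\]
plus a constant. This expression converges, and since $a<1$, so does $\ip{y_k}{u-v}$. If $u$ and $v$ are both weak cluster points, then $\ip u{u-v}=\ip v{u-v}$, so $u=v$.

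(iii) The primal residual is bounded by (i) and the Lipschitz continuity of $\nabla F$. In the normalized coordinates, \eqref{eq:D} gives $p_k+A(z_k-x_k)\in\partial G(y_k)-Ax_k$. Here $p_k=\cO(1/\beta_k)$ because $(y_k)$ is bounded, and $z_k-x_k=\cO(1/\sqrt{\beta_k})$ by (i).
\end{proof}

\begin{remark}\label{rem:large}
Case \textup{(a)} applies to all parameters allowed in \cite{ZXH}. With a geometric scale, it replaces the gap factor $1-\tau$ by $(1-\tau)/(1+\delta)$. Some restriction on $\tau$ is needed for conclusion \textup{(i)} to hold at $q_*$. Indeed, for $A=0$ and $F(x)=\frac\mu2x^2$, the primal iteration has the solution $x_k=(1-\tau)^k$, and $q_*(1-\tau)^2>1$ when $2-\sqrt2<\tau<2/3$.
\end{remark}

\section{Divergence beyond the threshold}\label{sec:div}

All examples use the same interpolation principle. Suppose that points $y_k$, bounded vectors $\eta_k$ and numbers $G_k\ge0$ satisfy
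\begin{equation}\label{eq:principle}
 G_k-\ip{\eta_k}{y_k}\le0,\qquad G_k+\ip{\eta_k}{y_j-y_k}\le G_j\qquad\forall j,k.
\end{equation}
Then $G(y)=\max\{0,\sup_k[G_k+\ip{\eta_k}{y-y_k}]\}$ is convex and Lipschitz, is minimized at $0$, and satisfies $\eta_k\in\partial G(y_k)$.

In Sections~\ref{sec:wave} and~\ref{sec:finite} we assume $0<\tau<2/3$ and take $A=0$. Then $F$ plays no role, and the dual update is $\cD y_k/\beta_{k-1}\in\partial G(y_k)$. We write $t_+=\max\{t,0\}$.

\subsection{A travelling wave}\label{sec:wave}

At $q=q_*$, the identity in the proof of Lemma~\ref{lem:dual} dissipates only changes of velocity. This suggests a motion on a sphere with nearly constant velocity. For an integer $n\ge1$, define $\phi_k\in\ell^2(\Z)$ by $\phi_k(j)=(n-|j-k|)_+$, and put
\[
 \psi(j)=\ip{\cD\phi_k}{\phi_{k+j}}.
\]
This number does not depend on $k$, and it vanishes for $|j|>2n$.

\begin{lemma}\label{lem:wave}
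Let $q>1$ and $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:theta}
 \theta(1-1/q)<q_*-1<\theta(q-1).
\end{equation}
For all sufficiently large $n$, we have $\psi(0)>0$ and
\begin{equation}\label{eq:wave}
 \psi(j)<\big(1-\theta+\theta q^{-j}\big)\psi(0)\qquad\forall j\in\Z\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P(j)=\ip{\phi_0}{\phi_j-\phi_{j+1}}$ and $V(j)=\ip{\phi_0-\phi_{-1}}{\phi_j-\phi_{j-1}}$. Then
\[
 V(j)=P(j)-P(j-1),\qquad P(-1)=-P(0),\qquad \psi(j)=aV(j+1)-\tau P(j).
\]
The nonzero entries of $\phi_0-\phi_{-1}$ are $n$ copies of $-1$ followed by $n$ copies of $1$. Hence $V(j)=2n-3|j|$ for $|j|\le n$, and $V(j)=-(2n-|j|)_+$ for $|j|\ge n$. In particular, $P(0)=n$ and $|V|\le2n$, so
\begin{equation}\label{eq:crude}
 \psi(j)\le n(3+2|j|)\qquad\forall j\in\Z.
\end{equation}
For fixed $j$ and $n\to\infty$,
\begin{equation}\label{eq:limit}
 \frac{\psi(j)}n\to2a-\tau(2j+1)=(2-3\tau)\big(1-j(q_*-1)\big).
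\end{equation}
Bernoulli's inequality gives $q^{-j}-1\ge-j(1-1/q)$ for $j\ge1$, and $q^{-j}-1\ge-j(q-1)$ for $j\le-1$. With \eqref{eq:theta} and \eqref{eq:limit}, this proves $\psi(0)>0$ and \eqref{eq:wave} for each fixed $j\ne0$ and large $n$.

It remains to treat the tails uniformly in $n$. Once $\psi(0)\ge n(2-3\tau)/2$, the bound \eqref{eq:crude} implies \eqref{eq:wave} for all $j\le-j_0$, with $j_0$ independent of $n$. If $2/\tau\le j\le2n/3$, then $P(j)=n(2j+1)-\frac32j(j+1)\ge nj$, so $\psi(j)\le2n-\tau nj\le0$. If $j\ge2n/3$, then $V(j+1)\le0$ and $P(j)=-\sum_{l>j}V(l)\ge0$, so again $\psi(j)\le0$.
\end{proof}

\begin{theorem}\label{thm:l2}
Let $q>q_*$ and $\beta_k=\beta_0q^k$ with $\beta_0>0$. There are a Lipschitz convex function $G$ on $\ell^2(\Z)$, minimized at $0$, and a dual sequence of \eqref{eq:alg} with $A=0$, such that $\norm{y_k}$ grows exponentially.
\end{theorem}

\begin{proof}
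Any $\theta$ slightly larger than $(q_*-1)/(q-1)<1$ satisfies \eqref{eq:theta}. Fix $n$ as in Lemma~\ref{lem:wave}, and let $y_k=\rho^k\phi_k$ with $1<\rho<q$. Then $\ip{\cD y_k}{y_{k+j}}=\rho^{2k}\psi_\rho(j)$, where $\psi_\rho(j)=0$ for $|j|>2n$ and $\psi_\rho(j)\to\psi(j)$ as $\rho\downarrow1$. For $\rho$ close to $1$, we therefore have $\psi_\rho(0)>0$ and
\[
 \psi_\rho(j)\le\big(1-\theta+\theta(\rho^2/q)^j\big)\psi_\rho(0)\qquad\forall j\in\Z.
\]
For $k\ge2$, let $\eta_k=\cD y_k/\beta_{k-1}$ and $G_k=\theta\ip{\eta_k}{y_k}>0$. The vectors $\eta_k$ are bounded, $G_k\le\ip{\eta_k}{y_k}$, and
\[
 G_k+\ip{\eta_k}{y_{k+j}-y_k}=\frac{\rho^{2k}}{\beta_{k-1}}\big(\psi_\rho(j)-(1-\theta)\psi_\rho(0)\big)\le G_{k+j}.
\]
Thus \eqref{eq:principle} holds and provides $G$.
\end{proof}

\subsection{A finite-dimensional polyhedral example}\label{sec:finite}

We now let the wave run around a cycle and lower the scale once per turn. This violates \eqref{eq:principle} where the scale drops. One additional coordinate repairs the violation, but it needs a push in the middle of each turn. The wave is largest at that moment, and its strict inequalities compensate for the push.

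\begin{theorem}\label{thm:finite}
Let $q>q_*$. There are an integer $N$, a function
\[
 G(y)=\max\{0,\ip{\eta_1}y,\dots,\ip{\eta_N}y\}\quad\text{on }\R^{N+1},
\]
a scale satisfying \eqref{eq:scale}, and a nonempty open set of initial pairs $(y_0,y_1)$ for which \eqref{eq:alg} with $A=0$ gives
\[
 \norm{y_k}\to\infty\qquad\text{and}\qquad\Gap(x_k,y_k)\to\infty.
\]
\end{theorem}

\begin{proof}
Decreasing $q$ only strengthens the claim, so we may assume that \eqref{eq:theta} holds with $\theta=1$. Fix $n$ as in Lemma~\ref{lem:wave}.

\emph{Step 1: the wave on a cycle.}
For $N>8n$, regard $\phi_k$ as a vector of $\R^N$ with coordinates indexed modulo $N$. Let $u_k=r_k\phi_k$ with $r_k>0$. Then $\ip{\cD u_j}{u_k}=0$ whenever $\dist(j-k,N\Z)>2n$. For $|j-k|\le2n$, the quotient $\ip{\cD u_j}{u_k}/r_k^2$ is a continuous function of finitely many ratios $r_{l+1}/r_l$. It equals $\psi(k-j)$ when these ratios are $1$. By \eqref{eq:wave}, there are $\rho>1$ and $c_0,C_0>0$, independent of $N$, with the following property. If all ratios lie in $[\rho^{-2},\rho^2]$ and $0<|j-k|\le2n$, then
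\begin{equation}\label{eq:cycle}
 q^{-k}\ip{\cD u_k}{u_k}-q^{-j}\ip{\cD u_j}{u_k}_+\ge c_0q^{-k}r_k^2,\qquad \ip{\cD u_j}{u_k}\le C_0r_k^2.
\end{equation}

\emph{Step 2: a scalar reference sequence.}
Choose $B\in(0,1)$ so close to $1$ that $(1+a)(1-B)<a(1-B/q)$. Put $t^\circ_k=1-Bq^k$ for $k\le0$. For $k\ge1$, define $t_k^\circ$ by the inertial proximal step
\[
 \sigma_k^\circ:=q^{-k}\cD t_k^\circ\in\partial g(t_k^\circ),\qquad g(t)=\gamma(-t)_+.
\]
If $\gamma=0$, then $t_1^\circ<0<t_0^\circ$ and the sequence keeps decreasing. By continuity, we can fix $\gamma>0$ such that $t_1^\circ,\dots,t_{2n}^\circ$ are negative.

While $t_k^\circ<0$, we have $\sigma_k^\circ=-\gamma$, and $t_k^\circ-at_{k-1}^\circ$ increases by $\gamma q^k$ at step $k$. If this continued forever, $t_k^\circ$ would tend to $+\infty$. Hence there is a first index $k_1>2n$ with $t_{k_1}^\circ\ge0$, and $t_{k_1}^\circ>t_{k_1-1}^\circ$. For $k>k_1$ it follows that $\sigma_k^\circ=0$, and that $t_k^\circ$ is positive and increases to a finite limit $t_\infty$. Put $\Lambda=1+t_\infty>1$. The form of $g$ gives
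\begin{equation}\label{eq:scalar}
 \sigma_k^\circ\in[-\gamma,0],\qquad(\sigma_k^\circ-\sigma)t_k^\circ\ge0\qquad\forall k\ge1,\ \sigma\in[-\gamma,0].
\end{equation}

\emph{Step 3: the sequence and the scale.}
Fix $r>0$ with
\begin{equation}\label{eq:r}
 C_0(r\Lambda\rho^{2n})^2<\gamma\Lambda(1-B).
\end{equation}
Let $N=2M$ be large. Below, $o(1)$ refers to $N\to\infty$ with all earlier constants fixed. For $1\le k\le N$, define
\[
 b_k=q^k,\qquad r_k=r\Lambda^{k/N}\rho^{\min\{k,N-k\}},\qquad t_k=t_k^\circ+1-a^{(k-M+1)_+}-\Lambda Bq^{k-N}.
\]
Extend these three sequences to $\Z$ so that each is multiplied by $\Lambda$ when $k$ increases by $N$. For large $N$, the scale $\beta_k=b_{k+1}$ satisfies \eqref{eq:scale}, and all ratios $r_{k+1}/r_k$ lie in $[\rho^{-2},\rho^2]$. Set
\[
 y_k=(u_k,t_k)\in\R^N\times\R,\qquad\eta_k=(\pi_k,\sigma_k)=\cD y_k/b_k.
\]
Then $y_{k+N}=\Lambda y_k$ and $\eta_{k+N}=\eta_k$.

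For each fixed $k\in\Z$ we have $t_k=t_k^\circ+o(1)$. For $k\le0$, this follows from $t_k=t_{k+N}/\Lambda$. Hence $\sigma_1$ and $\sigma_2$ equal $-\gamma+o(1)$. For $3\le k\le N$, direct substitution gives
\[
 \sigma_k=\sigma_k^\circ+\varepsilon_N-\tau q^{-M}\mathbf 1_{\{k=M\}},\qquad
 \varepsilon_N=\Lambda Bq^{-N}(1-1/q)(1-a/q)>0.
\]
Thus, uniformly in $1\le j\le N$,
\begin{equation}\label{eq:sigma}
 \sigma_j=\sigma_j^\circ+o(1),\qquad\sigma_j\le\varepsilon_N.
\end{equation}
Moreover, $t_k\ge t^\circ_{k_1+1}-o(1)$ for $k_1<k\le3N/4$, and $t_k\ge\Lambda(1-B)-o(1)$ for $3N/4<k\le N$. In particular, $0<t_k\le\Lambda$ for $k_1<k\le N$.

\emph{Step 4: verification.}
Introduce an extra index $*$ with $\eta_*=0$. We claim that, for large $N$,
\begin{equation}\label{eq:claim}
 \ip{\pi_k-\pi_j}{u_k}+(\sigma_k-\sigma_j)t_k>0\qquad\forall k\in\{1,\dots,N\},\ j\in\{*,1,\dots,N\}\setminus\{k\}.
\end{equation}
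Call $(j,k)$ exceptional if $1\le j\le2n$ and $k>N-2n$. For every other pair,
\begin{equation}\label{eq:slack}
 \ip{\pi_k-\pi_j}{u_k}\ge c_0q^{-k}r_k^2.
\end{equation}
This is immediate from \eqref{eq:cycle} if $|j-k|\le2n$ or $\ip{\pi_j}{u_k}=0$. In the remaining case $|j-N-k|\le2n$. There we use $\pi_j=\cD u_{j-N}/b_{j-N}$ and $b_{j-N}=q^j/\Lambda\ge q^{j-N}$. There are four cases in \eqref{eq:claim}.
\begin{itemize}[leftmargin=*]
\item If $k\le k_1$, the scalar term is at least $-o(1)$ by \eqref{eq:scalar} and \eqref{eq:sigma}. The right side of \eqref{eq:slack} is at least the fixed number $c_0q^{-k_1}r^2$.
\item If $k=M$, the scalar term is at least $-\tau\Lambda q^{-M}$. The right side of \eqref{eq:slack} is at least $c_0r^2\rho^{2M}q^{-M}$, which dominates it.
\item If $k>k_1$, $k\ne M$ and the pair is not exceptional, then $\sigma_k=\varepsilon_N$ and $t_k>0$. The scalar term is nonnegative, and \eqref{eq:slack} applies.
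\item If the pair is exceptional, the scalar term is at least $\gamma\Lambda(1-B)-o(1)$. Since $\pi_j=\cD u_{j+N}/b_{j+N}$ and $b_{j+N}\ge1$, Step~1 gives $\ip{\pi_k-\pi_j}{u_k}\ge-C_0r_k^2\ge-C_0(r\Lambda\rho^{2n})^2$. We conclude by \eqref{eq:r}.
\end{itemize}

By \eqref{eq:claim} and periodicity, $\ip{\eta_k}\cdot$ is the only active piece of $G$ at $y_k$ for every $k\ge1$, with a margin bounded below uniformly in $k$. So $(y_k)$ is a dual sequence of \eqref{eq:alg}, and $G(y_{k+N})=\Lambda G(y_k)>0$. Since $\min G=G(0)=0$, we obtain $\Gap(x_k,y_k)\ge G(y_k)\to\infty$, and hence $\norm{y_k}\to\infty$.

Finally, a solution of $\cD y_k'=0$ with small $(y_0',y_1')$ stays uniformly small. Adding it to $(y_k)$ changes neither the active pieces nor the vectors $\cD y_k$. All nearby initial pairs therefore give divergent sequences as well.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $q>1$.
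\begin{enumerate}
\item[(i)] Fix $\mu$, $L_F$ and $s\le1/L_F$, and suppose that $\tau\le\tau_0$ or $s\le(\sqrt{L_F}+\frac52\sqrt\mu)^{-2}$. Iteration \eqref{eq:alg} converges to a saddle point for all finite-dimensional problems satisfying Assumption~\ref{ass}, all initial points and all scales satisfying \eqref{eq:scale} if and only if
\[
 q\le\frac{2-\tau}{2-3\tau}.
\]
\item[(ii)] Fix $\alpha\in(0,1)$. Iteration \eqref{eq:ipa} converges to a minimizer for all proper closed convex functions on Euclidean spaces that have one, all initial points and all stepsizes satisfying \eqref{eq:scale} if and only if
\[
 \alpha\le\frac{q+1}{3q-1}.
\]
In that case $G(y_k)-\min G=\cO(1/\beta_k)$.
\end{enumerate}
Both equivalences also hold in Hilbert spaces, with weak convergence.
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:conv} and~\ref{thm:finite}. For (ii), put $\tau=1-\alpha$, so that the condition becomes $(2-3\tau)q\le2-\tau$. If it fails, then $\tau<2/3$ and $q>q_*$, and Theorem~\ref{thm:finite} applies. Suppose that it holds. After discarding the first step, we may assume $y_1\in\dom G$. Since $p_k\in\partial G(y_k)$, convexity gives \eqref{eq:QR} with $Q_k=G(y_k)-\min G$ and $R_k=0$. The rest of the proof of Theorem~\ref{thm:conv} yields the rate and weak convergence.
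\end{proof}

\subsection{Divergence through the coupling}

The preceding examples use either infinitely many variables or a nonmonotone scale. With $A\ne0$, neither is needed. The primal iterates can spiral slowly towards $x^*$, and a faster scale turns their error into a drift of $y_k$ along $\ker A^\trans$. We identify $\R^2$ with $\mathbb C$, so that $\ip gu=\operatorname{Re}(\bar gu)$.

\begin{lemma}\label{lem:spiral}
Let $\varrho>0$, $\omega\in(0,1)$ and $\zeta=e^{(-1+i\omega)\varrho}$. Let $u_k=u_0\zeta^k$ and $g_k=g_0\zeta^k$, where $\ip{g_0}{u_0}>\omega|g_0||u_0|$. Then there are $V,c>0$ such that
\begin{equation}\label{eq:spiral}
 V|\zeta|^{2j}-V|\zeta|^{2k}-\ip{g_k}{u_j-u_k}\ge c\big(|\zeta|^{2j}+|\zeta|^{2k}\big)\qquad\forall j\ne k.
\end{equation}
The inequality also holds for $j=\infty$, with $\zeta^\infty=0$.
\end{lemma}

\begin{proof}
After a positive rescaling, $\bar g_0u_0=1+i\lambda/\omega$ with $\lambda^2+\omega^2<1$. Take $V=(1+\lambda)/2$. The left side of \eqref{eq:spiral} equals $|\zeta|^{j+k}H((j-k)\varrho)$, where
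\[
 H(t)=\cosh t-\lambda\sinh t-\cos\omega t+\frac\lambda\omega\sin\omega t.
\]
We have $H(0)=H'(0)=0$ and $H''\ge\sqrt{1-\lambda^2}-\omega\sqrt{\lambda^2+\omega^2}>0$. Also $H(t)/\cosh t\to1\mp\lambda>0$ as $t\to\pm\infty$. Hence $H(t)\ge2c\cosh t$ for $|t|\ge\varrho$ and some $c>0$, which is \eqref{eq:spiral}. The last assertion follows by letting $j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:spiral}
For each $r\in(1,2)$ there is $\tau_r>0$ with the following property. Let $\tau<\tau_r$, and let $(\beta_k)$ be any scale with $\inf_{k\ge1}k^{-1}(1-\tau)^{rk}\beta_k>0$. There are a problem on $\R^2\times\R^3$ satisfying Assumption~\ref{ass} with $\mu=1$ and $L_F=1/s=\tau^{-2}$, and a sequence generated by \eqref{eq:alg}, such that
\[
 \norm{x_k-x^*}^2=C(1-\tau)^{rk}\ \text{ for some }C>0,\qquad\text{and}\qquad\norm{y_k}\to\infty.
\]
\end{theorem}

\begin{proof}
Let $\lambda_0=2/r-1\in(0,1)$, and fix $\omega>0$ with $\lambda_0^2+\omega^2<1$. Put
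\[
 \varrho=-\frac r2\log a,\qquad\zeta=e^{(-1+i\omega)\varrho},\qquad\nu=1-\frac a\zeta=1-e^{-(\lambda_0+i\omega)\varrho},
\]
so that $|\zeta|^2=a^r$. We prescribe
\[
 z_k=\zeta^k,\qquad h_k=-i\zeta^k,\qquad x_k=\frac\tau\nu z_k,\qquad e_k=\frac\tau\nu h_k.
\]
Then $x_k=ax_{k-1}+\tau z_k$ and $e_k=ae_{k-1}+\tau h_k$. With $d_k$ and $\xi_k$ as in \eqref{eq:vars},
\[
 \xi_k=\tau\kappa_+h_k,\qquad-d_k-e_k/\tau=\kappa_-z_k,\qquad\kappa_\pm=\frac i\nu-1\pm i.
\]
As $\tau\to0$, both quotients $\operatorname{Re}\kappa_\pm/|\kappa_\pm|$ tend to $\omega/\sqrt{\lambda_0^2+\omega^2}>\omega$. Choose $\tau_r$ so that both exceed $\omega$ for $\tau<\tau_r$.

Apply Lemma~\ref{lem:spiral} and \eqref{eq:principle} to the points $\xi_k/(1+\tau)$ and the vectors $ah_k/\tau$, for $k\ge1$. This gives a Lipschitz convex function $\tilde f\ge0$ with $\tilde f(0)=0$ that has these vectors as subgradients at these points. Its Moreau envelope
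\[
 f(x)=\min_u\Big\{\tilde f(u)+\frac\ell2|x-u|^2\Big\}
\]
has an $\ell$-Lipschitz gradient and is minimized at $0$. Since $\bar x_k=\xi_k/(1+\tau)+ah_k/(\tau\ell)$, we get $\nabla f(\bar x_k)=ah_k/\tau$. Set $F=f+\frac12|\cdot|^2$.

For $\varepsilon>0$, define $Ax=(x/\varepsilon,0)$ and $y_k=\varepsilon(\kappa_-\zeta^k,k)$ in $\mathbb C\times\R$. Then $A^\trans y_k=-d_k-e_k/\tau$, so \eqref{eq:vars} and \eqref{eq:P} hold. It remains to construct $G$ such that $\eta_k=Az_k+\cD y_k/\beta_{k-1}$ lies in $\partial G(y_k)$ for $k\ge2$.

Apply Lemma~\ref{lem:spiral} to $u_k=\kappa_-\zeta^k$ and $g_k=z_k$, and put $G_k=V|\zeta|^{2k}$. Note that $\ip{Az_k}{y_j-y_k}=\ip{g_k}{u_j-u_k}$. Also $\cD y_k=\varepsilon(\kappa'\zeta^k,-\tau)$ for a constant $\kappa'\in\mathbb C$. The hypothesis on the scale gives $k/\beta_{k-1}=\cO(|\zeta|^{2k})$. Hence, with $C_1$ independent of $j$, $k$ and $\varepsilon$,
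\[
 \frac{\ip{\cD y_k}{y_j-y_k}}{\beta_{k-1}}
 \le\frac{\varepsilon^2}{\beta_{k-1}}\Big(|\kappa'\kappa_-||\zeta|^k|\zeta^j-\zeta^k|+\tau k\Big)
 \le C_1\varepsilon^2\big(|\zeta|^{2j}+|\zeta|^{2k}\big).
\]
The same bound holds when $y_j$ and $\zeta^j$ are replaced by $0$. If $C_1\varepsilon^2\le c$, then \eqref{eq:spiral} implies \eqref{eq:principle}, which provides $G$ and \eqref{eq:D}. The origin is a saddle point, $|x_k|^2=|\tau/\nu|^2a^{rk}$, and $\norm{y_k}\ge\varepsilon k$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have determined how fast the dual scale may grow in the algorithm of \cite{ZXH}. The exact ratio is $(2-\tau)/(2-3\tau)$ for every admissible stepsize on sufficiently ill-conditioned problems, and for every condition number when $s\le(\sqrt{L_F}+\frac52\sqrt\mu)^{-2}$. At this ratio the gap is still $\cO(1/\beta_k)$ and the iterates converge. Under any larger bound on the ratio, the gap can tend to infinity.

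Two points are not settled here. First, we have not computed $\tau_0$. When $\tau>\tau_0$ and $2\sqrt{sL_F}+5\tau>2$, we only know that the threshold is at least the ratio in Theorem~\ref{thm:conv}(a) and, for $\tau<2/3$, at most $q_*$. Second, for purely geometric scales in finite dimensions, Theorems~\ref{thm:conv} and~\ref{thm:spiral} locate the threshold at $s=1/L_F$ only to first order, as $(1-\tau)^{-1-o(1)}$ for $\tau\to0$.

\end{document}
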